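\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cm}{\mathbb{C}_-}
\newcommand{\Sl}{\mathcal{S}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\Large\bf Realisability of the power-law deformed Mar\v{c}enko-Pastur law\\
by correlated Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalised Mar\v{c}enko-Pastur law with tail $x^{-\al-2}$ and
rectangularity parameter $c$ is an ensemble average, yet it has been fitted to
the spectrum of a single covariance matrix. We determine when it is the
limiting spectrum of a single correlated Wishart matrix built from $M$
observations of $N$ variables. For all $\al>-1$ and $0<c\leq1$ this is possible
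if and only if $\lim (M-N)/N$ is at least a positive threshold, for which we give
an exact min-max formula. Up to absolute constants the threshold is
$(\al+1)/(1+(\al+1)c)^{3/4}$. For $(\al+1)c\to\infty$ we find its exact
asymptotics in terms of a parabolic cylinder function. At fixed $c$ the largest
possible ratio $N/M$ thus vanishes as $\al^{-1/4}$, although the density
converges to the Mar\v{c}enko-Pastur law. Finally we prove that the curve
fitted to S\&P~500 data, with $\al=0.95$ and $c=401/970$, is not the limiting
spectrum of any correlated Wishart ensemble with the ratio $N/M$ of those data.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}

A covariance matrix estimated from $M$ observations of $N$ variables is a noisy
version of the true one. Since the work of Mar\v{c}enko and Pastur (MP)
\cite{MP} it has been known how this noise acts on the spectrum when $N$ and $M$
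are large and comparable. For uncorrelated data one obtains the MP law. For
correlated data the true spectrum is mapped to the observed one by a nonlinear
equation \cite{MP,Sil}. These results became a standard benchmark in finance
after \cite{Laloux}.

Empirical spectra have much fatter tails than the MP law. Akemann and Vivo
\cite{AV} therefore studied a power-law deformation of the Wishart-Laguerre
ensembles. Its macroscopic density, found earlier for real matrices in
\cite{BGW}, is called the generalised MP law. It depends on $c=N/M$ and on a
parameter $\al$, decays as $x^{-\al-2}$, and tends to the MP law for
$\al\to\infty$. With $\al\approx0.95$ it describes very well the spectrum of one
covariance matrix of $401$ stocks observed over $970$ days \cite{AV,AFV}.
Related deformations were considered in \cite{AAV}.

Ensembles of this kind are not self-averaging \cite{BBP,BCP}. Each single matrix
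has an ordinary MP spectrum with a random scale, and the power law appears only
after averaging over that scale. The deformed ensemble can therefore not produce
the histogram to which its density was fitted. Can some correlations in the data
produce it? In other words, is the generalised MP law the limiting spectrum of a
\emph{single} correlated Wishart matrix? If so we call it realisable. Only then
does the fitted curve correspond to a true spectrum. To our knowledge this
question has not been posed before.

There is a large literature on recovering the true spectrum, see e.g.\
\cite{ElK,ATV}, in which its existence is assumed. The work closest to ours is
on free infinite divisibility, because a realisable law becomes a free compound
Poisson law when a suitable atom is added at the origin. The analytic criterion
for free infinite divisibility is due to Bercovici and Voiculescu \cite{BV}. The
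idea of checking it by continuing the resolvent through the support and
inverting it there comes from \cite{BBLS,AH,Hasebe}, and we use it throughout.
Hasebe \cite{Hasebe} treated the beta, gamma, inverse gamma and Student
families in this way, with the help of first order differential equations for
their resolvents. Scale mixtures of Boolean stable laws and power-weighted MP
densities were studied in \cite{AH2} and \cite{MU}. These results do not cover
the generalised MP law. We replace the differential equation by a min-max
principle, which also gives the size of the atom that is needed.

The plan is as follows. In section \ref{general} we show that the generalised MP
law is realisable exactly when $(M-N)/N$ reaches a threshold $p^*(\al,c)$, the
height of a mountain pass of an explicit function. Here we allow the ratio $N/M$
of the data to differ from the parameter $c$ of the curve. In section
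\ref{large} we find the exact asymptotics of $p^*$ for $(\al+1)c\to\infty$.

Section \ref{uniform} determines $p^*$ up to absolute constants for all
parameters. For $N/M=c$ it follows that the law is realisable if
$M-N\geq2\pi(\al+1)N$. This condition is sharp up to the value of the constant,
and for quadratic matrices the answer is always negative.

In section \ref{data} we decide the question, negatively, for the parameters of
the financial fit. We conclude in section \ref{con}. Auxiliary lemmas and one
explicit computation are given in two appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definition of the problem and solution for general $\al$ and $c$}
\label{general}

By a correlated Wishart matrix we mean
\begin{equation}
\mathbf{W}=\frac1M\,\mathbf{C}^{1/2}\mathbf{X}^\dag\mathbf{A}\mathbf{X}\,
\mathbf{C}^{1/2},\qquad \frac NM\to q\in(0,1],\qquad p\equiv\frac1q-1\geq0 .
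\label{W}
\end{equation}
Here $\mathbf{X}$ is of size $M\times N$, $M\geq N$, with independent standard
real or complex Gaussian entries. The correlation matrix $\mathbf{C}$ and the
autocorrelation matrix $\mathbf{A}$ are deterministic and positive
semi-definite, and their spectral distributions converge to probability
measures. We ignore $q>1$, as it produces an atom at the origin.

Let $\mathbb{C}_\pm$ be the open half-planes and
$\Sl=\mathbb{C}\setminus(-\infty,0]$. For a probability measure $H$ on
$[0,\infty)$ we put
\begin{equation}
m_H(u)\equiv\int\frac{dH(x)}{1-ux}\ ,\qquad u\in\Cp .
\end{equation}
Since $\im[u\,m_H(u)]=\im u\int|1-ux|^{-2}dH(x)$, the Cauchy-Schwarz inequality
gives
\begin{equation}
\im\left[\frac1u-\frac{1}{u\,m_H(u)}\right]\geq0\ ,\qquad u\in\Cp .
\label{CS}
\end{equation}

We use the MP theorem in the following form \cite{Sil}. Let
$\mathbf{A}=\mathbf{1}$, and let $q\mathbf{C}$ have the limiting spectral
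distribution $H$. Then the spectral distribution of $\mathbf{W}$ converges
almost surely to the unique probability measure $\rho$ on $[0,\infty)$ with
\begin{equation}
m_\rho(u)=m_H\big(\Phi(u)\big),\qquad \Phi(u)\equiv u\,\big(p+m_\rho(u)\big),
\qquad u\in\Cp .
\label{MPeq}
\end{equation}
The theorem allows $\mathbf{C}$ to be random, provided that it is independent of
$\mathbf{X}$ and $H$ is deterministic.

A general $\mathbf{A}$ gives no new limits. To see this write
$\mathbf{X}=\mathbf{O}\mathbf{V}^{1/2}$, where
$\mathbf{V}=\mathbf{X}^\dag\mathbf{X}$ and $\mathbf{O}$ is an independent Haar
isometry, and put $\mathbf{B}=\mathbf{O}^\dag\mathbf{A}\mathbf{O}$. The matrices
$\mathbf{V}^{1/2}\mathbf{B}\mathbf{V}^{1/2}$ and
$\mathbf{B}^{1/2}\mathbf{V}\mathbf{B}^{1/2}$ have the same eigenvalues and
rotationally invariant laws, hence the same law. We may thus replace
$(\mathbf{C},\mathbf{A})$ by
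$(\mathbf{B}^{1/2}\mathbf{C}\mathbf{B}^{1/2},\mathbf{1})$. The new correlation
matrix has a deterministic limiting spectrum by asymptotic freeness \cite{Voi}.
Accordingly, we say that $\rho$ is \emph{realisable at $p$} if
eq.~\eqref{MPeq} holds for some probability measure $H$ on $[0,\infty)$.

\subsection{The generalised Mar\v{c}enko-Pastur law on the second sheet}

Fix $0<c\leq1$ and $a\equiv\al+1>0$. Let $Y$ have the MP density
$\sqrt{(y_+-y)(y-y_-)}/(2\pi cy)$ on $[y_-,y_+]$, where $y_\pm=(1\pm\sqrt c)^2$.
Its transform is
\begin{equation}
m_c(v)=\frac{1-(1-c)v-\sqrt{(1-y_-v)(1-y_+v)}}{2cv}\ .
\label{mc}
\end{equation}
It is bounded and continuous in the closed upper half-plane, with $m_c(0)=1$ and
$m_c(\infty)=0$. Let $\eta$ be an independent gamma variable with shape $a$ and
mean one. From now on $\rho$ is the generalised MP law, that is the density of
$Y/\eta$:
\begin{equation}
\rho(1/u)=uJ(u),\qquad J(u)\equiv\langle k(uY)\rangle,\qquad
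k(v)\equiv\frac{a^a}{\Gamma(a)}\,v^ae^{-av}.
\label{rho}
\end{equation}
This differs from the density of \cite{AV} by a dilation, which can be absorbed
into $\mathbf{C}$.

We write $m=m_\rho$. On the positive axis $\im m=\pi J>0$, and $J$ is analytic
in $\Sl$. Hence $m$ continues from $\Cp$ through the positive axis to $\Sl$:
\begin{equation}
m(u)=\int\frac{\rho(x)\,dx}{1-ux}+2\pi iJ(u)\ ,\qquad u\in\Cm .
\label{cont}
\end{equation}
The symbols $m$ and $\Phi$ always denote these continuations. From
$m(u)=\langle m_c(u/\eta)\rangle$ we also have
\begin{equation}
m(e^s)=\int_{-\infty}^\infty k(e^{s-t})\,m_c(e^t+i0)\,dt\ ,\qquad
\int_{-\infty}^\infty k(e^{s-t})\,dt=1\ ,
\label{conv}
\end{equation}
first for real $s$ and then by analyticity for $|\im s|<\pi/2$. We apply
dominated convergence to eq.~\eqref{conv} near the positive axis, and to the
integrals over $\rho$ elsewhere. For any $\theta_0<\pi/2$ this gives the uniform
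limits
\begin{equation}
m(u)\to1\ \ (u\to0,\ u\in\Sl),\qquad
m(u)\to0\ \ (u\to\infty,\ -\theta_0\leq\arg u\leq\pi).
\label{ends}
\end{equation}

On $\Cp$ and on the positive axis we have $\im\Phi>0$. For
$u=re^{-i\theta}\in\Cm$ eq.~\eqref{cont} gives
\begin{equation}
\im\Phi(u)=\big(T(u)-p\big)\,|\im u|\ ,\qquad
T(u)\equiv\frac{\im[u\,m(u)]}{|\im u|}
=\frac{2\pi\re[e^{-i\theta}J(u)]}{\sin\theta}
-\int\frac{\rho(x)\,dx}{|1-ux|^2}\ .
\label{T}
\end{equation}
The function $T$ does not depend on $p$.

\subsection{Realisability and the inverse function}

Consider any function $\Phi$ that is analytic in $\Sl$ or in $\mathbb{C}$ and
maps $\Cp$ into itself. We call $U$ an \emph{inverse} of $\Phi$ if $U$ is
analytic in all of $\Cp$, takes values in the domain of $\Phi$, and satisfies
$U(\Phi(u))=u$ for $u\in\Cp$. By the identity theorem $\Phi(U(w))=w$ on $\Cp$, so
$U$ is univalent. The set $\Omega\equiv U(\Cp)$ is open and connected. It is also
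closed in $\{\im\Phi>0\}$, because $U\circ\Phi$ is continuous there. Thus
\begin{equation}
\Omega\ \text{is the connected component of}\ \{\im\Phi>0\}\
\text{that contains}\ \Cp .
\label{Omega}
\end{equation}

Suppose that $\rho$ is realisable at $p\geq0$. Then $H\neq\delta_0$, so
$\im m_H>0$ on $\Cp$. Therefore
\begin{equation}
U(w)=\frac{w}{p+m_H(w)}
\label{U}
\end{equation}
takes values in $\Sl$, and by eq.~\eqref{MPeq} it is an inverse of $\Phi$.

Conversely, let $p>0$ and let $\Phi$ have an inverse $U$. Following the argument
for the class $\mathcal{UI}$ in \cite{AH,Hasebe}, we put
$R(w)=1/U(w)-(1+p)/w$. If $\im U(w)\leq0$ then clearly $\im R(w)>0$. If
$U(w)\in\Cp$ then $\im R(w)\geq0$ by eq.~\eqref{CS} for the measure
$(p\delta_0+\rho)/(1+p)$. On the upper side of the negative axis $\Phi$ equals
\begin{equation}
\Phi_0(u)\equiv pu+\int\frac{u\,\rho(x)\,dx}{1-ux}\ .
\end{equation}
This function is convex, has a positive derivative, and maps $(-\infty,0)$ onto
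itself. So $R$ continues analytically to $w<0$, with the real values
$wR(w)=m(U(w))-1$. These tend to $-1$ for $w\to-\infty$ and to $0$ for $w\to0$.
The Nevanlinna representation therefore reads $R(w)=\int d\sigma(y)/(y-w)$, with
$\sigma$ a probability measure on $(0,\infty)$. If $H$ is the image of $\sigma$
under $y\mapsto1/y$, then $wR(w)=m_H(w)-1$. This is eq.~\eqref{MPeq}.

For $p>0$ realisability is thus equivalent to the existence of an inverse of
$\Phi$.

\subsection{Min-max formula for the threshold}

A path $\gamma$ from $0$ to $\infty$ in $\Cm$ is called \emph{admissible} if
near each end it coincides with a ray $\arg u=-\theta$, where $0<\theta<\pi/2$.
The two rays may differ. We define
\begin{equation}
p^*(\al,c)\equiv\inf_{\gamma\ \mathrm{admissible}}\ \sup_{u\in\gamma}\ T(u)\ .
\label{pstar}
\end{equation}
By eq.~\eqref{ends}, $T$ tends to $-1$ and to $0$ at the two ends, so
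$0\leq p^*<\infty$.

First let $p>p^*$, and choose an admissible $\gamma$ on which $T\leq p$. After
removing loops we may take it to be simple. Let $\mathcal{D}\supset\Cp$ be the
domain bounded by $\gamma$ and the negative axis. We fix $w\in\Cp$ and apply the
argument principle to $\Phi-w$ on $\mathcal{D}\cap\{r_0<|u|<r_1\}$, with $r_0$
small and $r_1$ large. On $\gamma$, on the negative axis and on the small arc,
$\Phi-w$ lies in $\Cm$. On the large arc it equals $pu(1+o(1))$. The winding
number is therefore one. So $\Phi(u)=w$ has exactly one solution $U(w)$ in
$\mathcal{D}$, and this solution is simple. It defines an inverse of $\Phi$, and
$\rho$ is realisable.

If $p^*>0$ we can let $p\downarrow p^*$ and take a weak limit of the measures
$H$ on $[0,\infty]$. For $u<0$ eq.~\eqref{MPeq} passes to the limit. Letting
$u\to0$ shows that no mass escapes to infinity. By analyticity $\rho$ is
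realisable at $p^*$ too.

Now suppose that $\rho$ is realisable at some $p>0$. By eq.~\eqref{ends} and
Cauchy's estimate, $\Phi'$ tends to $1+p$ at $0$ and to $p$ at $\infty$ within
$|\arg u|\leq\pi/4$. For small or large $r$, the function
$\im\Phi(re^{-i\theta})$ thus decreases strictly on $0\leq\theta\leq\pi/4$, from a
positive to a negative value. It vanishes at one point $u(r)$, which lies on
$\partial\Omega$ by eq.~\eqref{Omega}. Below $u(r)$ on this arc, and on the ray
$\arg u=-\pi/4$ beyond it, we have $T\leq p$. The number $\Phi(u(r))$ is
positive, continuous in $r$, and tends to infinity with $r$.

It remains to join $u(r_0)$ to $u(r_1)$. Lemma \ref{join} in appendix
\ref{aux} does this with $T\leq p'$, for any $p'>p$. To apply it we must exclude
a sequence $u_n\in\Omega$ with $\Phi(u_n)\to t\in(0,\infty)$ and
$\liminf\im u_n\geq0$. By eq.~\eqref{ends} such a sequence stays away from $0$.
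After passing to a subsequence there are three cases.
\begin{enumerate}
\item We have $\arg u_n\geq-\pi/4$. Then $u_n$ is bounded by eq.~\eqref{ends}, and
it has a limit point with $0\leq\arg u\leq\pi$. At such a point either
$\im\Phi>0$ or $\Phi<0$, a contradiction.
\item We have $\im u_n\to0$ from below and $\re u_n\to-\infty$. Then $|J(u_n)|$
grows exponentially by eq.~\eqref{rho}, and so does $|\Phi(u_n)|$.
\item The $u_n$ converge from below to some $u_*<0$. On the lower side of the
negative axis
\[
\Phi(u)=\Phi_0(u)+2\pi i\,e^{-i\pi(a+1)}\,\frac{a^a}{\Gamma(a)}\,
|u|^{a+1}\langle Y^ae^{a|u|Y}\rangle .
\]
As $\Phi_0(u_*)<0$, the equality $\Phi(u_*)=t$ forces $ie^{-i\pi(a+1)}=1$. Then
$\Phi$ is real and convex on this side of the axis, vanishes at $0$, and is
positive at $u_*$. So $\Phi'<0$ on $(-\infty,u_*]$ and $\Phi(-\infty)=+\infty$. A
thin connected region below this half-line has $\im\Phi>0$ and contains $u_n$
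for large $n$. Hence it lies in $\Omega$. Consequently $U(w)$ tends to a negative
number when $w$ tends to any large positive number. But $U(w)\to u(r)\in\Cm$ for
$w\to\Phi(u(r))$, by the first part of Lemma \ref{join}.
\end{enumerate}
All three cases are impossible, so $p^*\leq p$. We have obtained our first main
result.

\begin{theorem}\label{thm1}
Let $\al>-1$, $0<c\leq1$ and $p>0$. The generalised MP law is realisable at $p$
if and only if $p\geq p^*(\al,c)$, with $p^*$ given by eqs.~\eqref{T} and
\eqref{pstar}.
\end{theorem}
We will see in section \ref{uniform} that $p^*>0$ and that $p=0$ never occurs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large-$\al$ limit of the threshold}\label{large}

For $\al\to\infty$ the density $\rho$ tends to the MP law, which is realisable
at $p=1/c-1$. One might expect $p^*$ to stay bounded. In fact it diverges,
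because of the way in which the square root edges are rounded. In this section
we consider any sequence of parameters with $ac\to\infty$, and we put
\begin{equation}
\eps\equiv a^{-1/2},\qquad B_\pm\equiv(1\pm\sqrt c)\,c^{-3/4}.
\end{equation}
The letter $C$ denotes absolute constants. Statements about the edge $y_-$ are
to be omitted when $c=1$.

\subsection{Scaling limit at the edges}

Let $y=y_\pm$ and $y'=y_\mp$. By eq.~\eqref{mc}, the quantity
\[
f_\pm(t)\equiv\frac{m_c(e^{\eps t}/y+i0)-m_c(1/y)}{B_\pm\sqrt\eps}
\]
is the sum of two terms. The first is at most $(ac)^{-1/4}|t|e^{\eps|t|}$ in
modulus. The second comes from the square root and has modulus
\[
e^{-\eps t}\left|\frac{1-e^{\eps t}}{\eps}\right|^{1/2}
\left|\frac{y-y'e^{\eps t}}{4\sqrt c}\right|^{1/2}.
\]
We have $|y-y'|=4\sqrt c$ and $\eps/\sqrt c\to0$. Reading off the phases from
eq.~\eqref{mc} we obtain
\[
f_+(t)\to i\sqrt{t+i0}\ ,\qquad f_-(t)\to\sqrt{t+i0}\ ,\qquad
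|f_\pm(t)|\leq C(1+|t|)e^{2\eps|t|}.
\]
By Stirling's formula
$\eps\,k(e^{\eps z})\to\phi(z)\equiv e^{-z^2/2}/\sqrt{2\pi}$. We insert these
limits into eq.~\eqref{conv}, where Lemma \ref{kernel} gives dominated
convergence. Locally uniformly in $\zeta\in\mathbb{C}$ this yields
\begin{equation}
\frac{m(e^{\eps\zeta}/y_\pm)-m_c(1/y_\pm)}{B_\pm\sqrt\eps}\to F_\pm(\zeta),
\qquad F_+=F,\quad F_-(\zeta)=-\overline{F(-\bar\zeta)},
\label{edge}
\end{equation}
where
\begin{equation}
F(\zeta)\equiv i\int_{-\infty}^\infty\phi(\zeta-t)\sqrt{t+i0}\ dt
=e^{3\pi i/4}\,e^{-\zeta^2/4}D_{1/2}(-i\zeta)\ .
\label{F}
\end{equation}
Here $D_{1/2}$ is the parabolic cylinder function; we only use the integral.
Since $|m_c(1/y_\pm)|\sqrt\eps/B_\pm=c^{1/4}\sqrt\eps\to0$, it follows that
locally uniformly in $\Cm$
\begin{equation}
\frac{T(e^{\eps\zeta}/y_\pm)}{B_\pm a^{1/4}}\to
\frac{\im F_\pm(\zeta)}{|\im\zeta|}\ .
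\label{Tedge}
\end{equation}

The function $F$ is entire of order at most two. For $\im\zeta\geq0$ it equals
$i\int\phi(t)\sqrt{\zeta-t}\,dt$, so there $\im F>0$ and $F\sim i\sqrt\zeta$.
In $\Cm$ we use
\[
F(\zeta)=\overline{F(\bar\zeta)}+2i\int_0^\infty\phi(\zeta-t)\sqrt t\,dt\ .
\]
For $-\pi/5\leq\arg\zeta\leq0$ we rotate the contour onto the ray through $\zeta$
and find that the integral is $O(|\zeta|^{1/2})$. For
$\pi\leq\arg\zeta\leq6\pi/5$ it is bounded, as $|\phi(\zeta-t)|\leq\phi(t)$.
With Cauchy's estimate we get
\begin{equation}
F=O(|\zeta|^{1/2}),\quad F'=O(|\zeta|^{-1/2})\qquad
(\zeta\to\infty,\ -\pi/6\leq\arg\zeta\leq7\pi/6).
\label{Fbound}
\end{equation}
Moreover $\im F(x)\to0$ for $x\to-\infty$. Hence $\im F/|\im\zeta|$ tends to zero
at both ends of the broken line
\[
\mathcal{W}:\quad \zeta=x-i\big(1+\tfrac14\max(x,0)\big),\qquad x\in\mathbb{R}.
\]
We define the absolute constant
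\begin{equation}
K\equiv\inf_\gamma\ \sup_{\zeta\in\gamma}\ \frac{\im F(\zeta)}{|\im\zeta|}\
\in[0,\infty),
\label{K}
\end{equation}
where $\gamma$ runs over the paths in $\Cm$ that coincide with $\mathcal{W}$ near
both of its ends.

\subsection{Upper bound}

The variable $t=-\log Y$ has the density
$\varphi(t)=\sqrt{(y_+-e^{-t})(e^{-t}-y_-)}/(2\pi c)$ on $[t_1,t_2]$. Here
$t_1=-\log y_+$ and $t_2=-\log y_-\leq\infty$. This density is analytic in
$-\pi<\im t<0$. Put $d(t)=\min(t-t_1,\,t_2-t,\,1)$ on $[t_1,t_2]$ and $d(t)=0$
elsewhere. At the point $t-id(t)/4$ the two factors under the root are bounded
by $C\min(t-t_1,1)$ and $C\min(t_2-t,1)$. As $\min(t_2-t_1,1)\leq C\sqrt c$, we
have
\[
|\varphi(t-id(t)/4)|\leq Cc^{-3/4}\sqrt{d(t)}\ .
\]

Consider the admissible path $u=e^{\sigma-i\theta(\sigma)}$,
$\sigma\in\mathbb{R}$, with $\theta(\sigma)=\eps+d(\sigma)/4$. In
$J(e^s)=\int k(e^{s-t})\varphi(t)\,dt$ we deform the contour to $t-id(t)/4$.
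Because $d$ is $1$-Lipschitz, Lemma \ref{kernel} applies. Dropping the negative
term in eq.~\eqref{T} we find
\begin{equation}
T(u)\leq\frac{Cc^{-3/4}}{\eps+d(\sigma)}
\int e^{-|\sigma-t|/\eps}\sqrt{d(t)}\ \frac{dt}{\eps}\ .
\label{Twedge}
\end{equation}
Fix $L\geq1$. Eventually $L\eps\leq\min(1,(t_2-t_1)/2)$, since
$t_2-t_1\geq4\sqrt c$. Let $\sigma$ be at a distance of at least $L\eps$ from
$t_1$ and $t_2$. If $\sigma\in[t_1,t_2]$, then $d(\sigma)\geq L\eps$ and we use
$d(t)\leq d(\sigma)+|\sigma-t|$. Otherwise we use
$\sqrt{d(t)}\leq|\sigma-t|/\sqrt{L\eps}$. In both cases eq.~\eqref{Twedge} gives
\begin{equation}
T(u)\leq CL^{-1/2}B_+a^{1/4}.
\label{far}
\end{equation}

In the variable $\zeta$ of eq.~\eqref{edge}, the two remaining pieces of the
path are the part $|\re\zeta|\leq L$ of $\mathcal{W}$ and its mirror image under
$\zeta\mapsto-\bar\zeta$. Take any path $\gamma$ allowed in eq.~\eqref{K}. For
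large $L$ we can replace these pieces by the corresponding piece of $\gamma$ and
its mirror image. There eq.~\eqref{Tedge} applies, and $B_-\leq B_+$. Together
with eq.~\eqref{far}, where $L$ is arbitrarily large, this proves
\begin{equation}
\limsup\frac{p^*}{B_+a^{1/4}}\leq K .
\label{upper}
\end{equation}

\subsection{Lower bound}

Pass to a subsequence along which $p^*/(B_+a^{1/4})\to\kappa\leq K$. By Theorem
\ref{thm1}, $\Phi$ has an inverse $U$ for $p=p^*+1$. By eq.~\eqref{edge},
\[
\frac{y_+\Phi(e^{\eps\zeta}/y_+)-p-m_c(1/y_+)}{B_+\sqrt\eps}\to
F(\zeta)+\kappa\zeta\ .
\]
The left hand side is inverted by $\eps^{-1}\log(y_+U)$, composed with a real
affine map that preserves $\Cp$. This function is univalent in $\Cp$. By Lemma
\ref{limit}, $F+\kappa\zeta$ therefore has an inverse.

Suppose that $\kappa=0$. Lemma \ref{rigid} then gives $F=O(|\zeta|^{1/2})$ along
every ray in $\Sl$. We apply the Phragm\'en-Lindel\"of theorem to
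$(F(\zeta)-F(0))/\zeta$ in sectors of opening less than $\pi/2$. This entire
function is then bounded, and it tends to zero along rays. So $F$ is constant,
which is false. Hence $\kappa>0$.

Now consider the vertical segments $\re\zeta=\pm L$ from the real axis down to
$\mathcal{W}$, for large $L$. By eq.~\eqref{Fbound}, $\im(F+\kappa\zeta)$
decreases strictly along each of them, from a positive to a negative value. The
two zeros lie on $\partial\Omega$, and the derivative does not vanish there.
Below them, and on $\mathcal{W}$ beyond the segments, we have
$\im F/|\im\zeta|\leq\kappa$.

The hypothesis of Lemma \ref{join} holds for these two zeros. Indeed
$|F+\kappa\zeta|\to\infty$ when $\zeta\to\infty$ with $\im\zeta\geq-1$, and
$\im(F+\kappa\zeta)>0$ for $\im\zeta\geq0$. Joining the zeros gives
$K\leq\kappa$. Thus $\kappa=K>0$ for every subsequence, and we arrive at our
second main result.

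\begin{theorem}\label{thm2}
The constant $K$ of eq.~\eqref{K} is positive and finite. For
$(\al+1)c\to\infty$, uniformly in $0<c\leq1$,
\begin{equation}
p^*(\al,c)\sim K\,(1+\sqrt c)\,c^{-3/4}\,(\al+1)^{1/4}.
\label{asym}
\end{equation}
\end{theorem}
At fixed $c$ the largest possible ratio $N/M=1/(1+p^*)$ therefore vanishes as
$\al^{-1/4}$, whereas the limiting MP law is realised with $N/M=c$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniform bounds for all $\al$ and $c$}\label{uniform}

\subsection{Explicit bounds}

We take for $\gamma$ in eq.~\eqref{pstar} the ray with $\tan^2\theta=1/a$. On
this ray $|k|\leq(a/e)^a/(\Gamma(a)\cos^a\theta)$, so that
\begin{equation}
p^*\leq2\pi a\ \frac{a^{a/2}(1+a)^{(1+a)/2}\,e^{-a}}{\Gamma(a+1)}\leq2\pi a\ .
\label{ray}
\end{equation}
For the second inequality note that the fraction tends to $1$ for $a\to0$. Its
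logarithmic derivative is $\frac12\log(a^2+a)-\psi(a+1)$. This is negative, by
the standard bound $\psi(a+1)>\log(a+\frac12)$ for the digamma function.

For a lower bound let $c<1$, and let $\rho$ be realisable at $p\geq0$. The first
two inverse moments of $\rho$ are $b_1=(1-c)^{-1}$ and
$b_2=(1+1/a)(1-c)^{-3}$. For $u\to-\infty$ we have
$m(u)=-b_1/u-b_2/u^2+o(u^{-2})$. If $p=0$, eq.~\eqref{MPeq} would give
$m_H(-b_1)=0$, which is impossible. For $p>0$ it gives
\[
m_H(w)=-\frac{pb_1}{w}-\frac{p^2b_2-pb_1^2}{w^2}+o(w^{-2}),\qquad w\to-\infty .
\]
By monotone convergence the two numerators are the first two inverse moments of
$H$. The second is at least the square of the first, and so
\begin{equation}
p\geq\frac{a(1-c)}{1+ac}\ .
\label{var}
\end{equation}

\subsection{Nearly quadratic matrices}

The bound \eqref{var} degenerates for $c\to1$. We now show that $p/a$
nevertheless stays away from zero as long as $ac$ is bounded. Suppose that there
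is a sequence of realisable triples $(a,c,p)$ with $p\geq0$, $p/a\to0$ and $ac$
bounded. By eq.~\eqref{var} we have $c\to1$, and we may assume that
$a\to a_0\in[0,\infty)$.

The function $cv\,m_c(v)^2$ is bounded and analytic off its cut, and has modulus
one on the cut. By the maximum principle $|m_c(v)|\leq(c|v|)^{-1/2}$. Dominated
convergence then gives, locally uniformly in $\Cp$,
\begin{align}
\Phi(v/a)&=\frac pa\,v+\frac{v}{\Gamma(a+1)}\int_0^\infty
t^{a-1}e^{-t}\,m_c(v/t)\,dt\nonumber\\
&\to\ \Phi_\infty(v)\equiv\frac{v}{\Gamma(a_0+1)}\int_0^\infty
t^{a_0-1}e^{-t}\,m_1(v/t)\,dt\ .
\end{align}
Put $b=\Gamma(a_0+\frac12)/\Gamma(a_0+1)$. In $\Cp$ we have
$|\Phi_\infty(v)|\leq b|v|^{1/2}$, and $\Phi_\infty(v)\sim ib\sqrt v$ for
$v\to\infty$. As in eq.~\eqref{cont}, $\Phi_\infty$ continues to $\Sl$ by
\[
\Phi_\infty(v)=\overline{\Phi_\infty(\bar v)}+
\frac{2\pi i\,v^{a_0+1}}{\Gamma(a_0+1)}\,\Lambda(v),\qquad
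\Lambda(v)\equiv\langle Y^{a_0}e^{-vY}\rangle_{c=1},\qquad v\in\Cm .
\]

By Lemma \ref{limit}, $\Phi_\infty$ has an inverse. Lemma \ref{rigid} then shows
that $\Lambda$ is bounded on the ray $\arg v=-3\pi/4$, and by symmetry on the ray
$\arg v=3\pi/4$. As $\Lambda$ is entire of exponential type, the
Phragm\'en-Lindel\"of theorem makes it bounded on the negative axis. But there it
tends to infinity. This contradiction proves the claim. Applied to a constant
sequence, it also excludes $p=0$ for $c=1$.

For bounded $ac$ the threshold is thus comparable to $a$, by the claim and
eq.~\eqref{ray}. For large $ac$ it is comparable to $a/(ac)^{3/4}$, by Theorem
\ref{thm2}. This gives eq.~\eqref{order} below. Finally take $q=c$, that is
$p=(1-c)/c$. If $\rho$ is realisable, then eq.~\eqref{order} and $p\leq1/c$ give
$\delta\,ac\leq(1+ac)^{3/4}$. So $ac$ is bounded by an absolute constant, and
$p/a$ is bounded below by one. We collect these findings as our third main
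result.

\begin{theorem}\label{thm3}
There are absolute constants $\delta,\delta'>0$ such that for all $\al>-1$ and
$0<c\leq1$
\begin{equation}
\delta\ \leq\ p^*(\al,c)\ \frac{\big(1+(\al+1)c\big)^{3/4}}{\al+1}\ \leq\
\delta^{-1}.
\label{order}
\end{equation}
The generalised MP law is never realisable with $N/M\to1$. With $N/M\to c$ it is
realisable if $(1-c)/c\geq2\pi(\al+1)$, and it is not realisable if
$(1-c)/c<\delta'(\al+1)$.
\end{theorem}
The constants $\delta$ and $\delta'$ come from limiting arguments, and we have
not made them explicit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The fit to financial data}\label{data}

The fit in \cite{AV,AFV} has $\al=0.95$ and $c=q=401/970$, so that $p=569/401$.
This value lies between the explicit bounds \eqref{var} and \eqref{ray}. To
decide the case we first show that $T$ cannot be large inside $\Omega$.

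Let $\rho$ be realisable at $p$, and let $u=re^{-i\theta}\in\Omega\cap\Cm$. Put
$w=\Phi(u)$ and $\mu=m(u)$. By eq.~\eqref{U} we have $\mu=m_H(w)\in\Cp$. Taking
the reciprocal in eq.~\eqref{CS} gives
\[
0\geq\im\frac{w\mu}{\mu-1}
=\im\left[u\Big(\mu+p+1+\frac{p+1}{\mu-1}\Big)\right].
\]
We divide by $|\im u|$ and use
$|\mu-1|\geq\im[e^{-i\theta}(\mu-1)]=(T+1)\sin\theta>0$. The result is
\begin{equation}
(T-p-1)(T+1)\sin^2\theta\leq p+1\qquad\text{on }\Omega\cap\Cm .
\label{obstruction}
\end{equation}

Next we bound the last term of eq.~\eqref{T}, for $p=(1-c)/c$. If
$v=e^{i\theta}/x$ with $x>0$, then by eq.~\eqref{mc}
\[
\sin\theta\,\big\langle|1-vY|^{-2}\big\rangle=\im[e^{i\theta}m_c(v)]
\leq\frac{|\im\sqrt{z_1^2-z_2^2}\,|}{2c}-\frac p2\sin\theta\ ,
\]
where $z_1=x-(1+c)e^{i\theta}$ and $z_2=2\sqrt c\,e^{i\theta}$. From
$2(\im\sqrt z)^2=|z|-\re z$ and the triangle inequality we get
\[
\Big(\im\sqrt{z_1^2-z_2^2}\Big)^2\leq(\im z_1)^2+(\re z_2)^2
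=4c+(1-c)^2\sin^2\theta .
\]
This does not depend on $x$, so it survives the average over $\eta$. Hence
\begin{equation}
(T-p)\sin\theta\geq2\pi\re[e^{-i\theta}J(u)]-g(\theta),\qquad
g(\theta)\equiv\frac p2\sin\theta+\sqrt{\frac1c+\frac{p^2}{4}\sin^2\theta}\ .
\label{Tlow}
\end{equation}

In appendix \ref{num} we estimate the right hand side for the parameters of the
fit, on the arc $u=(2/a)e^{-i\theta}$, $0\leq\theta\leq76^\circ$. It is positive
on the whole arc and exceeds $1.8$ at its end. If $\rho$ were realisable, the arc
would therefore lie in $\Omega$ by eq.~\eqref{Omega}. At its end the left hand
side of eq.~\eqref{obstruction} is larger than $0.8\cdot4.2\cdot0.94>3$, whereas
$p+1<2.42$. This proves our last result.

\begin{theorem}\label{thm4}
The generalised MP law with $\al=0.95$ and $c=401/970$ is not the limiting
spectrum of a correlated Wishart matrix \eqref{W} with $N/M\to401/970$, for any
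choice of $\mathbf{C}$ and $\mathbf{A}$.
\end{theorem}
By eq.~\eqref{ray} the same curve is realisable for longer time series, with
$M\geq13.3\,N$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and outlook}\label{con}

We have determined when the generalised MP law is the limiting spectrum of a
single correlated Wishart matrix. The answer is a threshold in the length of the
time series. We obtained an exact formula for it, its order of magnitude for all
parameters, and its asymptotics for large $(\al+1)c$.

It is the weak deformations that fail. At fixed $c=N/M<1$ the law is realisable
when $\al$ is close to $-1$, and it is not realisable when $\al$ is large. The
obstruction at large $\al$ sits at the rounded edges of the MP law.

The curve fitted to the S\&P~500 data is on the forbidden side, so the MP
equation cannot be inverted on it to give a true spectrum. This is a statement
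about the exact curve. It does not exclude realisable densities that are
indistinguishable from it in a histogram of $401$ eigenvalues.

Some questions remain. We have not evaluated the constant $K$, and we do not know
whether at $N/M=c$ the realisable values of $\al$ always form an interval. It
would also be interesting to see whether the constant $K$ governs the inverse
$\chi^2$ and log-normal deformations discussed in \cite{AAV} as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Inverse functions and a bound on the gamma kernel}\label{aux}

\begin{lemma}\label{join}
Let $\Phi(u)=f(u)+pu$ have an inverse $U$. Let
$z_0,z_1\in\Cm\cap\partial\Omega$ with $\Phi'(z_j)\neq0$. Then $t_j=\Phi(z_j)$ is
real, and $U(w)\to z_j$ for $w\to t_j$.

Let $I$ be the segment between $t_0$ and $t_1$. Suppose that there is no
sequence $u_n\in\Omega$ with $\Phi(u_n)\to t\in I$ and $\liminf\im u_n\geq0$. Then
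for every $p'>p$ there is a path in $\Cm$ from $z_0$ to $z_1$ on which
$\im f(u)/|\im u|\leq p'$.
\end{lemma}
\emph{Proof.} By eq.~\eqref{Omega}, $t_j$ is real. The local inverse of $\Phi$ at
$z_j$ maps a small upper half-disc around $t_j$ to a connected subset of
$\{\im\Phi>0\}$ that meets $\Omega$. This subset lies in $\Omega$, so the local
inverse equals $U$.

By the hypothesis and compactness, there is $\ell>0$ with
$\im U(t+i\tau)\leq-\ell$ for all $t\in I$ and all small $\tau>0$. Take the image
under $U$ of the broken line through $t_0$, $t_0+i\tau$, $t_1+i\tau$, $t_1$. On
it $\im f/|\im u|=p+\im\Phi/|\im u|\leq p+\tau/\ell$. \hfill$\square$

\begin{lemma}\label{limit}
Let $\Phi:\Cp\to\Cp$ be analytic and non-constant, and let $U_n$ be univalent in
$\Cp$. Suppose that on every compact subset of $\Cp$ the analytic functions
$\Phi_n$ converge uniformly to $\Phi$, and eventually satisfy
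$U_n(\Phi_n(z))=z$. Then $U_n$ converges locally uniformly to a univalent $U$
with $U(\Phi(z))=z$ on $\Cp$. If all $U_n$ take values in $\Sl$, so does $U$.
\end{lemma}
\emph{Proof.} Choose $z_0$ with $\Phi'(z_0)\neq0$. At the points
$\Phi_n(z_0)\to\Phi(z_0)$ the functions $U_n$ have the value $z_0$ and the
bounded derivatives $1/\Phi_n'(z_0)$. By Koebe's distortion theorem they form a
locally bounded family. Every limit satisfies $U\circ\Phi=\mathrm{id}$, and this
determines it. The other claims follow from Hurwitz's theorem. \hfill$\square$

\begin{lemma}\label{rigid}
Let $\Phi$ have an inverse $U$. Suppose that $\Phi(t^2z)/t\to ib\sqrt z$ locally
uniformly in $\Cp$ for $t\to\infty$, with $b>0$. Then $\Phi(z)=O(|z|^{1/2})$ at
infinity along every ray in $\Sl$.
\end{lemma}
\emph{Proof.} By Lemma \ref{limit}, $U(tw)/t^2\to-w^2/b^2$ locally uniformly in
all of $\Cp$. Any $z\in\Sl$ equals $-w_0^2/b^2$ for some $w_0\in\Cp$. By Hurwitz's
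theorem there are $w_t\to w_0$ with $U(tw_t)=t^2z$. Thus $\Phi(t^2z)=tw_t$.
\hfill$\square$

\begin{lemma}\label{kernel}
Let $a\geq30$, $\eps=a^{-1/2}$ and $L\geq1$. For real $x,y$ with
$|y|\leq\min(|x|/4+L\eps,\,1/2)$ we have
$|k(e^{x+iy})|\leq C_L\,\eps^{-1}e^{-|x|/\eps}$, where $C_L$ depends only on $L$.
\end{lemma}
\emph{Proof.} Put $h(x)=e^x-1-x$. Stirling's inequality and $1-\cos y\leq y^2/2$
give
\[
|k(e^{x+iy})|\leq\sqrt a\,\exp\big[-a\,h(x)+a\,e^xy^2/2\big].
\]
For $x\leq1$ we use $y^2\leq x^2/8+2L^2\eps^2$ and
$h(x)\geq\frac12x^2e^{\min(x,0)}$. They give
$e^xy^2/2\leq h(x)/2+eL^2\eps^2$. For $x>1$ we have
$h(x)e^{-x}\geq1-2/e>1/4$, so $e^xy^2/2\leq h(x)/2$. Finally
$h(x)\geq\min(x^2,|x|)/e$ and $\sqrt a\geq2e$ imply
$a\,h(x)/2\geq|x|/\eps-e/2$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Explicit estimates for $\al=0.95$ and $c=401/970$}\label{num}

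Here we prove the two claims made after eq.~\eqref{Tlow}. We have $a=1.95$, and
on the arc
\[
J(u)=\frac{v^a}{\Gamma(a)}\langle Y^ae^{-vY}\rangle,\qquad v=2e^{-i\theta}.
\]
The MP density multiplied by $y$ is a semi-circle with mean $1+c$ and variance
$c$. Therefore
\[
\langle Ye^{-vY}\rangle=e^{-(1+c)v}\,\mathcal{I}(v),\qquad
\mathcal{I}(v)\equiv\sum_{j\geq0}\iota_j\Big(\frac v2\Big)^{2j},\qquad
\iota_j\equiv\frac{(4c)^j}{j!\,(j+1)!}\ ,
\]
and $\langle Y^2e^{-vY}\rangle$ follows by differentiation.

The function $y^{0.95}-0.039-0.944y$ is concave. It takes the values $-0.0180$
and $-0.0186$ at $y_-$ and $y_+$, and its maximum is $0.0174$, all to four
decimals. It is thus bounded by $0.019$ in modulus on $[y_-,y_+]$. Inserting this
into $Y^a=Y\cdot Y^{0.95}$ we obtain
\begin{equation}
2\pi\re[e^{-i\theta}J]-g(\theta)\geq G(\theta)\,\Delta(\theta),\qquad
G(\theta)\equiv\frac{2\pi\,2^a}{\Gamma(a)}\,e^{-2(1+c)\cos\theta},
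\label{GD}
\end{equation}
where
\begin{gather}
\Delta(\theta)\equiv\sum_{n\geq0}Q_n\cos\big(\Psi(\theta)-n\theta\big)
-\frac{g(\theta)}{G(\theta)}-0.019\,\mathcal{I}(2\cos\theta),\label{Delta}\\
\Psi(\theta)\equiv2(1+c)\sin\theta-(a+1)\theta,\nonumber\\
Q_{2j}\equiv\big(0.039+0.944(1+c)\big)\iota_j,\qquad
Q_{2j-1}\equiv-0.944\,j\,\iota_j .\nonumber
\end{gather}
The prefactor of $G$ is $24.775$ to three decimals. To five decimals the
coefficients $Q_0,\ldots,Q_{10}$ are
\begin{gather*}
1.37325,\ \ -0.78050,\ \ 1.13541,\ \ -0.43022,\ \ 0.31292,\ \ -0.08893,\\
0.04312,\ \ -0.00980,\ \ 0.00357,\ \ -0.00068,\ \ 0.00020,
\end{gather*}
and $\sum_{n>10}|Q_n|<10^{-4}$. Evaluating eq.~\eqref{Delta} in steps of
$4^\circ$ gives the following values, with errors below $10^{-3}$.
\begin{center}
\begin{tabular}{c|cccccccccc}
$\theta$&$0^\circ$&$4^\circ$&$8^\circ$&$12^\circ$&$16^\circ$&$20^\circ$&
$24^\circ$&$28^\circ$&$32^\circ$&$36^\circ$\\
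$\Delta$&0.458&0.421&0.379&0.334&0.287&0.242&0.199&0.161&0.129&0.103\\ \hline
$\theta$&$40^\circ$&$44^\circ$&$48^\circ$&$52^\circ$&$56^\circ$&$60^\circ$&
$64^\circ$&$68^\circ$&$72^\circ$&$76^\circ$\\
$\Delta$&0.083&0.070&0.064&0.064&0.069&0.079&0.094&0.112&0.132&0.153
\end{tabular}
\end{center}

To control $\Delta$ between these points we bound its second derivative from
above, with $\theta$ in radians. On the arc $|\Psi'|\leq2.27$ and
$|\Psi''|\leq2.83$. The sum in eq.~\eqref{Delta} therefore contributes at most
\[
\sum_n|Q_n|\big((n+2.27)^2+2.83\big)<82 .
\]
Next, $\log g=\operatorname{arsinh}(\frac12p\sqrt c\,\sin\theta)-\frac12\log c$
has a second derivative of at least $-0.56$. So $(\log(g/G))''\geq-3.4$. Since
$g/G<1.66$, this gives $(g/G)''\geq-5.7$. The last term contributes at most
$0.019\cdot2\,\mathcal{I}'(2)<0.1$. Altogether $\Delta''\leq88$.

Between neighbouring points $\Delta$ can thus fall below its chord by at most
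$88(\pi/45)^2/8<0.054$. All the tabulated values exceed $0.06$, so $\Delta>0$ on
the whole arc. At $\theta=76^\circ$ we have $G>12.4$ and $\Delta>0.15$, so
$G\Delta>1.8$. By eq.~\eqref{GD} both claims follow.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
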